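# How Many Cells Must Be Pooled before Partial Correlation Takes Over? Worst-Case Bounds for Bounded Gene Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bulk assays report gene expression levels summed over $n$ cells. Chu showed that, under regularity conditions, the dependence between two summed genes given other summed genes converges to that of a normal distribution with the same partial correlation. We ask how large $n$ must be, in the worst case, for this limit to apply. The two genes are assumed to have bounded counts and a fixed amount of conditional noise. The $k$ conditioning genes may have any distribution on a set $A\subseteq\{0,\dots,K\}^k$. The answer depends on the length $R$ of the longest circuit of $A$, that is, of its longest minimal integer affine relation. We construct examples in which the limit gives the wrong answer until $n$ is of order $R^2$. Conversely, we show that the mean error is always $O(k^2R\log^2(2nK)/\sqrt n)$, however small the probabilities of the points of $A$ may be. When $A$ is the whole box, $K\ge2$ and $k$ is fixed, the worst-case error is $\min(1,K^k/\sqrt n)$ up to logarithmic factors. For $k$ binary conditioning genes, the worst-case number of cells needed to reach a fixed small error is $k^{(1+o(1))k}$. All results concern exact sums of independent, identically distributed cells.

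## 1 Introduction

Many algorithms for learning a regulatory network read it off the conditional independence relations among genes. These relations can change when expression levels are summed over cells (Danks & Glymour 2001, Chu et al 2003). Fan et al (2024) and Luo et al (2026) give criteria for their exact preservation. Chu (2004, Corollaries 1 and 2) describes what happens to large aggregates. For distributions with bounded densities, and for regular lattice distributions, the conditional dependence among the sums converges to a value fixed by the single cell covariance matrix. Since an experiment pools $10^5$ to $10^8$ cells, he concludes that conditional dependence in bulk data essentially reflects partial correlation.

The step from a limit theorem to $10^5$ cells needs a rate, and since the single cell distribution is unknown, the rate should not depend on it. In this paper we find how good such a rate can be for bounded counts, when the two genes being compared carry some noise. If the conditioning genes take values in $A\subseteq\{0,\dots,K\}^k$, the worst-case number of cells needed for a fixed small error is the square of an arithmetic quantity $R(A)$, up to a factor polynomial in $k$ and $\log(KR(A))$. This number can be enormous. With three conditioning genes of at most 100 transcripts each, $10^8$ cells can be far too few.

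Conditional central limit theorems are classical (see Holst 1981). Rates were obtained by Klein et al (2019) and Dey & Terlov (2023), and total variation bounds for sums of lattice vectors by Barbour et al (2018). These bounds depend on the distribution of the conditioning variable, through aperiodicity or smoothness assumptions. Kuperberg et al (2017) prove a local limit theorem controlled by short integer relations, as our bound is, but for uniformly weighted systems with a transitive symmetry. In our setting no uniform local limit theorem for the conditioning sums exists: a count may, for example, be even except with probability $1/n$. Our proof therefore never approximates the distribution of those sums.

On the negative side, it is known that a sum of integers with sparse support mixes only when the variances are large compared with the support points (De et al 2018). Our examples rest on a multivariate form of this effect. To our knowledge, neither a worst-case lower bound for Chu's limit nor an upper bound matching it has appeared before.

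Section 2 gives the definitions, and section 3 the examples. Section 4 shows that the examples are nearly the worst possible. Section 5 draws the consequences for transcript counts. All proofs are in the appendix.

## 2 Conditional dependence and circuits

A cell is described by $(X,Y,Z)$, where $W=(X,Y)\in\{0,\dots,L\}^2$ and $Z\in A\subseteq\{0,\dots,K\}^k$. Let $p$ be its mass function, and let $S_X,S_Y,S_Z$ be the sums over $n$ independent cells.

For a distribution $Q$ on the plane with marginals $Q^1,Q^2$, let $\operatorname{dep}(Q)$ be the total variation distance between $Q$ and $Q^1\otimes Q^2$. Let $Q_b$ be the distribution of $(S_X,S_Y)$ given $S_Z=b$. The quantity studied by Chu is the random variable
$$D_n=\operatorname{dep}(Q_{S_Z}).$$

Let $\xi$ be the residual of the least squares affine regression of $W$ on $Z$. Let $\Sigma$ be the covariance matrix of $\xi$, and $\rho$ the correlation of its two coordinates. Thus $\rho$ is the partial correlation of $X$ and $Y$. Let $\Delta(\rho)$ be the value of $\operatorname{dep}$ at a bivariate normal distribution with correlation $\rho$. It vanishes only for $\rho=0$, and it is the limit found by Chu.

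**Noise Condition:** *For a fixed $\eta>0$,*
$$\sum_{x,y,z}\min\{p(x,y,z),p(x+1,y,z)\}\ge\eta,\qquad \sum_{x,y,z}\min\{p(x,y,z),p(x,y+1,z)\}\ge\eta .$$

This is a quantitative form of Chu's lattice regularity, imposed on $X$ and $Y$ only. It does not restrict the distribution of $Z$. Some such condition is needed even when $Z$ is constant, because uncorrelated $X$ and $Y$ may have equal parity with probability arbitrarily close to 1.

Fix $L\ge1$ and $0<\eta\le1/6$. Let $\mathcal P(A)$ be the class of all distributions as above that satisfy the noise condition. The worst-case error of the limit is
$$e_n(A)=\sup_{\mathcal P(A)}E\,|D_n-\Delta(\rho)| .$$
We write $C$ and $c$ for positive constants that depend only on $L$ and $\eta$. A subscript $k$ or $\epsilon$ indicates further dependence.

**Definition 1.** *A circuit of $A$ is a minimal affinely dependent subset $\{z_i\}$. Up to sign, it has a unique vector $r$ of integers with no common factor such that*
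$$\sum_i r_i=0,\qquad \sum_i r_iz_i=0 .$$
*Its length is $\sum_i|r_i|$. We let $R(A)$ be the largest length of a circuit of $A$, and put $R(A)=2$ if there is no circuit.*

A circuit describes a way to exchange some cells of a pool for others without changing $S_Z$. Such exchanges are the moves used by Diaconis & Sturmfels (1998) to sample conditional distributions. For example, $\{0,1,K\}$ is a circuit of length $2K$ when $K\ge2$: we can exchange $K$ cells having one transcript each for one cell with $K$ transcripts and $K-1$ empty cells. Every circuit has length at least 4 and at most $k+2$ points.

## 3 Aggregates that are far from the limit

Take a circuit $\{z_i\}$ with relation $r$ and length $R$, and let $f(z_i)=\operatorname{sign}(r_i)$. Let $X$ and $Y$ be binary, and write $X'=2X-1$ and $Y'=2Y-1$. For $0\le\theta\le1/9$, let
$$P(X'=x,\,Y'=y\mid Z)=\frac14\Big(1+\frac{f(Z)(x+y)}3+\theta xy\Big),\qquad x,y=\pm1. \tag{1}$$
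Each of these probabilities is at least $1/12$, so the noise condition holds. Now let
$$P(Z=z_i)=|r_i|/R. \tag{2}$$

Under (2), $f(Z)$ is uncorrelated with every affine function of $Z$. The normal limit therefore treats $f(Z)$ as a hidden common cause of $X$ and $Y$. However, the sum of $f$ over the pool is determined modulo $R$ by $S_Z$, and it fluctuates only on the scale $\sqrt n$. While $n$ is small compared with $R^2$, conditioning on $S_Z$ controls for it almost perfectly.

**Theorem 1.** *Let $A$ contain a circuit of length $R$, and consider the model (1)–(2). The following hold for every $n\ge1$.*

*(a) If $\theta=1/9$, then $X$ and $Y$ are independent given $Z$ and $\rho=1/9$, yet*
$$E D_n\le 6e^{-R^2/(8n)} .$$

*(b) If $\theta=0$, then $X$ and $Y$ are dependent given $Z$ and $\rho=0$, yet*
$$E D_n\ge \tfrac1{50}-6e^{-R^2/(8n)} .$$

The limit can thus mislead in both directions. In (a), the spurious dependence that it predicts is absent. In (b), a true dependence that it predicts to vanish is still present.

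The sparse support is not essential. Extend $f$ by 1 to the whole box $\{0,\dots,K\}^k$, and mix (2) with a small weight $\delta$ of the uniform distribution on the box. The residual variance $v$ of $f(Z)$ after regression on $Z$ then lies in $[1-\delta,1]$. In (b), take $\theta=(1-v)/9$, which keeps $\rho=0$ by equation (5) below. The resulting distributions are regular lattice distributions with nonsingular covariance, as in Chu's Corollary 2. Since $ED_n$ is continuous in $p$, the two bounds hold for them with arbitrarily small loss on any given finite range of $n$.

## 4 A uniform rate of convergence

A distribution with many rare values, on many scales of probability, might conceivably delay the limit much longer than a single circuit does. We now show that it cannot. We need three lemmas.

For finitely supported complex measures on a lattice, $\|\cdot\|$ is the sum of the absolute values of the masses. Products and powers of measures are convolutions, and $\delta_z$ is the unit mass at $z$. Let $\mu$ be the distribution of $Z$. For a real function $f$ on its support, let $f^\perp$ be the residual of $f$ after projection in $L^2(\mu)$ onto the affine functions. We write $(f^\perp\mu)$ for the measure with masses $f^\perp(z)\mu(z)$.

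**Lemma 1.** *Let $\mu$ be any distribution on $A$, and let $R=R(A)$. Then $\|f^\perp\|_\infty\le R\|f\|_\infty$. Moreover, for any complex measure $\nu$ with $\|\nu\|\le1$ and any integer $m\ge0$,*
$$\big\|(f^\perp\mu)\,\nu^{2m+R}\big\|\le (k+2)\,R\,\|f\|_\infty\;E\big\|(\delta_Z-\nu)\nu^m\big\|^2 .$$

This is the main step. When $\nu=\mu$, the norm on the right measures how much knowing one cell changes the distribution of a pool. The lemma says that whatever is orthogonal to the affine functions is visible only through the *square* of that change. The constant does not involve the probabilities $\mu(z)$.

In the next two lemmas,
$$h=\min\big\{\,|\operatorname{supp}p|,\ \ 2(k+2)\log(1+n\max(K,L))\big\}.$$

**Lemma 2.** *Let $U_0,\dots,U_m$ be independent copies of $(W,Z)$, where $m<n$, and let $T$ be their sum. Then*
$$E\,\big\|\operatorname{law}(T\mid U_0)-\operatorname{law}(T)\big\|^2\le \frac h{m+1}.$$

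**Lemma 3.** *Take a distribution in $\mathcal P(A)$, and let $n\ge\max(R(A)^2,64)$. Let $\phi_b$ be the characteristic function of $n^{-1/2}\sum_{i=1}^n\xi_i$ given $S_Z=b$. Then for $t\in[-\pi\sqrt n,\pi\sqrt n]^2$,*
$$E\big|\phi_{S_Z}(t)-e^{-t^T\Sigma t/2}\big|\le \frac{C\,k\,R(A)\,h}{\sqrt n}\,(1+|t|)^3e^{-\eta|t|^2/80}.$$

Fourier inversion, in the two coordinates $X$ and $Y$ alone, now gives the uniform bound.

**Theorem 2.** *For every nonempty $A\subseteq\{0,\dots,K\}^k$ and every $n\ge1$,*
$$e_n(A)\le \frac{C\,k^2R(A)\log^2(2nK)}{\sqrt n}.$$

Let $n(A,\epsilon)$ be the least $n_0\ge1$ such that $e_n(A)\le\epsilon$ for all $n\ge n_0$. Theorems 1 and 2 locate this number for every set $A$.

**Corollary 1.** *For $0<\epsilon\le1/100$ and $R=R(A)$,*
$$R^2/52\ \le\ n(A,\epsilon)\ \le\ C_\epsilon\,k^4R^2\log^4(kKR).$$

Theorem 1 says nothing once $n$ exceeds $R^2$, and one might hope that the factor $R$ then drops out of the error. The next example shows that it need not.

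**Theorem 3.** *Let $A$ contain a circuit of length $R$ with some coefficient equal to $\pm1$. Then there is a distribution in $\mathcal P(A)$ with $\rho=0$ such that $ED_n>0$ for all $n$, and*
$$ED_n\ge c_kR/\sqrt n\qquad\text{for all } n\ge C_kR^2 .$$

## 5 Number of cells needed for transcript counts

Often all that is known about the conditioning genes is a bound on their counts. Then $A$ is the box $B_{K,k}=\{0,\dots,K\}^k$.

For $K\ge2$, this box contains the following *cascade*. With $\mathbf e_j$ the $j$th unit vector, let
$$z_0=\mathbf e_1,\qquad z_j=K\mathbf e_j+\mathbf e_{j+1}\ \ (1\le j<k),\qquad z_k=K\mathbf e_k,\qquad z_{k+1}=0 .$$
At stage $j$, gene $j$ is fully expressed and the next gene has produced one transcript.

**Lemma 4.** *For $K\ge2$, the cascade is a circuit with a coefficient $\pm1$ and with length between $2K^k$ and $3K^k$. For all $K\ge1$, $R(B_{K,k})\le(k+2)(K\sqrt k)^k$. Also, $R(B_{1,k})\ge k^{(1/2+o(1))k}$ as $k\to\infty$.*

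**Corollary 2.** *(a) For all $K\ge2$, $k\ge1$ and $n\ge1$,*
$$c_k\min\Big(1,\frac{K^k}{\sqrt n}\Big)\ \le\ e_n(B_{K,k})\ \le\ C_k\,\frac{K^k\log^2(2nK)}{\sqrt n}.$$

*(b) For fixed $K\ge1$ and $0<\epsilon\le1/100$, we have $n(B_{K,k},\epsilon)=k^{(1+o(1))k}$ as $k\to\infty$.*

Consider the pool sizes quoted by Chu. For three genes with at most 15 transcripts each, the cascade has length 6780. With the $10^5$ cells of a microSAGE experiment, Theorem 1(a) gives $ED_n\le6e^{-57}$, although the partial correlation is $1/9$. If the counts may reach 100, the length is 2,000,200. With the $10^8$ cells of an ordinary SAGE experiment, the bound is then $6e^{-5000}$.

These are worst cases, and smoother distributions can reach the limit much sooner. The examples also rely on exact sums, so they leave untouched Chu's separate argument about measurement error. We have not closed the logarithmic gap in Corollary 2(a).

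We conclude that Chu's lattice limit can be made uniform over all distributions of bounded conditioning counts, provided the two genes being compared are bounded and satisfy the noise condition. The price is a number of cells that grows like $K^{2k}$, up to logarithms, for a fixed number of genes, and superexponentially in the number of genes. The size of real pools is therefore not enough, by itself, to guarantee that conditional dependence among the sums reduces to partial correlation.

## 6 Appendix: Proofs

We use two elementary facts about distributions $Q,Q'$ on the plane. By the triangle inequality,
$$|\operatorname{dep}(Q)-\operatorname{dep}(Q')|\le3\,d_{TV}(Q,Q'). \tag{3}$$
If $\phi$ is the characteristic function of $Q$, or of $Q$ after shifting and rescaling each coordinate, then
$$|\phi(t_1,t_2)-\phi(t_1,0)\phi(0,t_2)|\le2\operatorname{dep}(Q). \tag{4}$$

### Proof of Theorem 1

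In model (1), $E[X'|Z]=E[Y'|Z]=f(Z)/3$ and $E[X'Y'|Z]=\theta$. For any distribution of $Z$, put $v=E f^\perp(Z)^2$. The residuals of $X'$ and $Y'$ then have
$$\text{covariance }\ \theta-\frac{1-v}9,\qquad\text{variances }\ 1-\frac{1-v}9 . \tag{5}$$
Under (2), $Ef(Z)=\sum r_i/R=0$ and $E[f(Z)Z]=\sum r_iz_i/R=0$. Hence $v=1$ and $\rho=\theta$. The table (1) factorizes exactly when $\theta=1/9$.

Let $N_i$ be the number of cells with $Z=z_i$, and let $G=\sum_if(z_i)N_i$. Since $G$ is a sum of $n$ independent fair signs, Hoeffding's inequality gives
$$P(|G|\ge R/2)\le2e^{-R^2/(8n)}.$$
Two count vectors $N$ with total $n$ and the same $S_Z$ differ by $jr$ for some integer $j$, so their values of $G$ differ by $jR$. For each value $b$ of $S_Z$, at most one count vector therefore has $|G|<R/2$.

Put $\pi_b=P(|G|\ge R/2\mid S_Z=b)$, and let $Q^N$ be the distribution of $(S_X,S_Y)$ given $N$. We have shown that $d_{TV}(Q_b,Q^N)\le\pi_b$ for some $N$. By (3),
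$$|\operatorname{dep}(Q_b)-\operatorname{dep}(Q^N)|\le3\pi_b,\qquad E\,[3\pi_{S_Z}]\le6e^{-R^2/(8n)} .$$

In case (a) every $Q^N$ is a product, which proves the claim.

In case (b), for either value of $f(Z)$,
$$E[e^{iu(X'-Y')}|Z]=\cos^2u,\qquad E[e^{iuX'}|Z]\;E[e^{-iuY'}|Z]=\cos^2u+\tfrac19\sin^2u .$$
Choose $u$ with $\sin^2u=1/n$. By (4), for every $N$,
$$2\operatorname{dep}(Q^N)\ge\Big(1-\frac1n+\frac1{9n}\Big)^n-\Big(1-\frac1n\Big)^n\ge\frac19\Big(1-\frac1n\Big)^{n-1}\ge\frac1{9e}.$$
Since $18e<50$, the claim follows. □

### Proof of Lemma 1

We first write the residual as an average over circuits. This is a form of Jacobi's formula for least squares. Its use for bounds that do not depend on the weights is known (Ben-Tal & Teboulle 1990).

Let $d\le k$ be the affine dimension of the support of $\mu$. Choose $d$ coordinates that determine a point of its affine hull. Let $\hat z\in\mathbb Z^{d+1}$ consist of a 1 followed by these coordinates of $z$. On the support, the affine functions of $z$ are exactly the linear functions of $\hat z$.

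Let $Z_0,\dots,Z_{d+1}$ be independent with distribution $\mu$, and put
$$M_i=(-1)^i\det(\hat Z_j:j\ne i),\qquad F=\sum_iM_if(Z_i),\qquad V=EM_0^2>0 .$$
Then $\sum_iM_i\hat Z_i=0$, so $F=\sum_iM_if^\perp(Z_i)$.

The minor $M_i$ does not involve $Z_i$, and for $i\ge1$ the minor $M_0$ is affine in $Z_i$. Integrating over $Z_i$ first gives $E[M_0M_if^\perp(Z_i)\mid Z_0]=0$ for $i\ge1$. Hence
$$f^\perp(Z_0)=E[M_0F\mid Z_0]/V. \tag{6}$$
Now $F$ is the determinant with columns $(f(Z_i),\hat Z_i)$, and $M_i$ is the cofactor of the entry $f(Z_i)$. A permutation of the columns changes both by the same sign. So (6) holds with any index in place of 0, and averaging over the index gives
$$(f^\perp\mu)=\frac1{(d+2)V}\,E\Big[F\sum_iM_i\delta_{Z_i}\Big]. \tag{7}$$

Fix an outcome with $M=(M_i)\ne0$. Write $M=\gamma r$, where $\gamma\ge1$ is the greatest common divisor of the entries. The relations among the $\hat Z_i$ form a space of dimension one. The points with $r_i\neq0$ are therefore either two equal points or a circuit. In both cases
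$$\sum_i|r_i|\le R,\qquad |F|\le\gamma R\|f\|_\infty. \tag{8}$$
If $M_0\ne0$ then $\gamma\le|M_0|$. Thus $|M_0F|\le M_0^2R\|f\|_\infty$ always, and (6) gives the first claim.

For the second claim, write $\partial_z=\delta_z-\nu$ and $\tau(z)=\|\partial_z\nu^m\|$. List the points with $r_i>0$, each $r_i$ times, as $x_1,\dots,x_q$. List those with $r_i<0$, each $|r_i|$ times, as $y_1,\dots,y_q$. Here $q\le R/2$. The two lists have the same sum, so $\prod_j\delta_{x_j}=\prod_j\delta_{y_j}$.

Expand $\prod_j(\nu+\partial_{x_j})$, and group the terms by the first two places where a factor $\partial$ is chosen:
$$\prod_j\delta_{x_j}=\nu^q+\nu^{q-1}\sum_j\partial_{x_j}+\sum_{i<j}\partial_{x_i}\partial_{x_j}\,\nu^{j-2}\prod_{l>j}\delta_{x_l}.$$
Subtract the same expansion for the $y_j$. The left sides cancel, as do the terms $\nu^q$. The first order terms leave $\nu^{q-1}\sum_ir_i\delta_{Z_i}$, which is therefore a signed sum of the second order terms.

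Convolve with $\nu^{2m}$, giving one block $\nu^m$ to each of the two factors $\partial$. (Such splitting is standard in smoothness estimates; see Röllin & Ross 2015.) All other factors have norm at most 1, so
$$\Big\|\Big(\sum_ir_i\delta_{Z_i}\Big)\nu^{2m+R}\Big\|\le\Big(\sum_i|r_i|\tau(Z_i)\Big)^2 .$$
Multiply by $\gamma|F|$, and use (8) and the Cauchy–Schwarz inequality:
$$\Big\|F\Big(\sum_iM_i\delta_{Z_i}\Big)\nu^{2m+R}\Big\|\le R\|f\|_\infty\Big(\sum_i|M_i|\tau(Z_i)\Big)^2\le(d+2)R\|f\|_\infty\sum_iM_i^2\tau(Z_i)^2 .$$
This also holds when $M=0$. Since $M_i$ is independent of $Z_i$, the last sum has expectation $(d+2)V\,E\tau(Z)^2$. On substituting in (7), $V$ cancels and the second claim follows. □

### Proof of Lemma 2

Write $\lambda(u)=\|\operatorname{law}(T\mid U_0=u)-\operatorname{law}(T)\|$. The first bound is the usual entropy argument for random walks (see Benjamini et al 2015). Pinsker's inequality gives $E\lambda(U_0)^2\le2I(U_0;T)$, where $I$ is mutual information. By independence and symmetry,
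$$(m+1)I(U_0;T)\le I(U_0,\dots,U_m;T)=H(T)\le(k+2)\log(1+n\max(K,L)).$$

For the other bound, let $N_u$ be the number of indices $i$ with $U_i=u$. Then $P(U_0=u\mid T)=E[N_u|T]/(m+1)$, so
$$\lambda(u)=E\Big|\frac{P(U_0=u\mid T)}{p(u)}-1\Big|\le\frac{\sqrt{\operatorname{Var}N_u}}{(m+1)p(u)}\le\frac1{\sqrt{(m+1)p(u)}} .$$
Hence $E\lambda(U_0)^2\le|\operatorname{supp}p|/(m+1)$. □

### Proof of Lemma 3

We derive a differential equation for the characteristic function, in the manner of Tikhomirov (1980), but with values in the measures on $\mathbb Z^k$. Put $R=R(A)$, $u=t/\sqrt n$, $\zeta=u^T\xi$ and $\sigma^2=E\zeta^2$. Define
$$\nu_s=E[e^{is\zeta}\delta_Z],\qquad0\le s\le1 .$$
Then $\nu_0=\mu$ and $\nu_1^n(b)=\mu^n(b)\phi_b(t)$. The quantity to be bounded is therefore $\|\nu_1^n-e^{-n\sigma^2/2}\mu^n\|$. Differentiating $e^{ns^2\sigma^2/2}\nu_s^n$ in $s$ gives
$$\nu_1^n-e^{-n\sigma^2/2}\mu^n=n\int_0^1e^{-n(1-s^2)\sigma^2/2}\,(\nu_s'+s\sigma^2\nu_s)\,\nu_s^{n-1}\,ds. \tag{9}$$

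*Step 1: decay.* Phases that depend only on $z$ do not affect the norm, so
$$\|\nu_s\|=\sum_z\Big|\sum_wp(w,z)e^{isu^Tw}\Big| .$$
Let $g(x,y,z)=\min\{p(x,y,z),p(x+1,y,z)\}$. Then $p(x,y,z)\ge\frac12[g(x,y,z)+g(x-1,y,z)]$. This part of $p$ has mass at least $\eta$, and its transform contains the factor $(1+e^{isu_1})/2$. Since $|u_1|\le\pi$,
$$\|\nu_s\|\le1-\eta\,(1-\cos(su_1/2))\le1-\eta s^2u_1^2/\pi^2 .$$
The same bound holds with $u_2$, so
$$\|\nu_s\|\le e^{-\eta s^2|u|^2/20}. \tag{10}$$
As $|Ee^{is\zeta}|\le\|\nu_s\|$, letting $s\to0$ gives $\sigma^2\ge\eta|u|^2/10$. Also $\sigma^2\le\operatorname{Var}(u^TW)\le L^2|u|^2$. Thus the eigenvalues of $\Sigma$ lie in $[\eta/10,L^2]$.

*Step 2: moments.* Let $f(z)=E[u^TW\mid Z=z]$, so that $\|f\|_\infty\le2L|u|$. We have $\zeta=u^TW-f(Z)+f^\perp(Z)$ and $E[\zeta|Z]=f^\perp(Z)$. By Lemma 1, $|\zeta|\le CR|u|$. Hence
$$E|\zeta|^3\le CR|u|^3,\qquad E\zeta^4\le CR^2|u|^4 .$$

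*Step 3: the effect of one cell.* Let $m=\lfloor n/4\rfloor$ and $\tau(z)=\|(\delta_z-\nu_s)\nu_s^m\|$. In the setting of Lemma 2, $\zeta_0+\dots+\zeta_m$ is a function of $T$. Consider the operation that multiplies a measure by $e^{is(\zeta_0+\dots+\zeta_m)}$ and then sums out the $W$ coordinates. It does not increase norms. It sends $\operatorname{law}(T\mid U_0)$ to $e^{is\zeta_0}\delta_{Z_0}\nu_s^m$, and $\operatorname{law}(T)$ to $\nu_s^{m+1}$. Hence $\tau(Z_0)\le|\zeta_0|+\lambda(U_0)$. Since $h\ge1$,
$$E\tau(Z)^2\le2\sigma^2+\frac{2h}{m+1}\le\frac{Ch(1+|t|)^2}n .$$

*Step 4: the integrand.* Taylor's formula and $E(\zeta^2-\sigma^2)=0$ give
$$\nu_s'+s\sigma^2\nu_s=E[(i\zeta+s\sigma^2)e^{is\zeta}\delta_Z]=i(f^\perp\mu)-sE[(\zeta^2-\sigma^2)(\delta_Z-\nu_s)]+\omega,$$
where $\|\omega\|\le\frac12E|\zeta|^3+\sigma^2E|\zeta|\le CR|u|^3$.

Convolve with $\nu_s^{2m+R}$. Apply Lemma 1 to the first term and the Cauchy–Schwarz inequality to the second. The norm of the result is at most
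$$CR\Big(k|u|\,E\tau(Z)^2+|u|^2\sqrt{E\tau(Z)^2}+|u|^3\Big)\le\frac{CkRh(1+|t|)^3}{n^{3/2}} .$$

Since $n\ge\max(R^2,64)$, we have $n-1-2m-R\ge n/4$. By (10), the remaining factors $\nu_s$ in (9) contribute at most $e^{-\eta s^2|t|^2/80}$. By Step 1, the exponential in (9) is at most $e^{-\eta(1-s^2)|t|^2/20}$. The product of these two bounds is at most $e^{-\eta|t|^2/80}$, and the lemma follows. □

### Proof of Theorem 2

Put $R=R(A)$. Since $e_n(A)\le1$, we may assume $n\ge\max(R^2,64)$. Write $\sum_i\xi_i=(S_X,S_Y)-\alpha(S_Z)$, where $\alpha$ is affine. Let $g_b$ be the normal density with mean $\alpha(b)$ and covariance $n\Sigma$. For $w\in\mathbb Z^2$,
$$Q_b(w)=\frac1{4\pi^2n}\int_{[-\pi\sqrt n,\pi\sqrt n]^2}e^{-it^T(w-\alpha(b))/\sqrt n}\,\phi_b(t)\,dt .$$
The same formula gives $g_b(w)$ if we replace $\phi_b(t)$ by $e^{-t^T\Sigma t/2}$ and integrate over $\mathbb R^2$. Lemma 3 and the eigenvalue bounds on $\Sigma$ give
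$$E\sup_w\,n\,|Q_{S_Z}(w)-g_{S_Z}(w)|\le CkRh/\sqrt n+Ce^{-cn}.$$

Let $\tilde Q_b$ be the density obtained by spreading each mass $Q_b(w)$ uniformly over the unit square centered at $w$. The gradient of $g_b$ has norm at most $Cn^{-3/2}$. Therefore
$$E\sup_{x\in\mathbb R^2}n\,|\tilde Q_{S_Z}(x)-g_{S_Z}(x)|\le CkRh/\sqrt n .$$
A disc about $\alpha(b)$ of area $Cn\log n$ carries all but $1/n$ of the mass of $g_b$. Since $d_{TV}(\tilde Q_b,g_b)=\int(g_b-\tilde Q_b)_+$, we obtain
$$E\,d_{TV}(\tilde Q_{S_Z},g_{S_Z})\le CkRh\log n/\sqrt n .$$
Finally, $\operatorname{dep}(\tilde Q_b)=\operatorname{dep}(Q_b)$, $\operatorname{dep}(g_b)=\Delta(\rho)$ and $h\le Ck\log(2nK)$. The theorem follows from (3). □

### Proof of Corollary 1

The lower bound is trivial if $A$ has no circuit. Otherwise, for $n\le R^2/52$, Theorem 1(b) gives $e_n(A)\ge1/50-6e^{-6.5}>1/100$. The upper bound follows by solving the bound of Theorem 2 for $n$. □

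### Proof of Theorem 3

An exponential tilt of $Z$ leaves the distributions $Q_b$ unchanged, but it can change the partial correlation. We construct a model in which a tilt that changes the probabilities of pools only moderately changes the partial correlation by order $R/\sqrt n$.

We may take $A$ to be the circuit itself, with $r_*=-1$ at a point $z_*$. Put $\kappa=R-1\ge3$ and $f(z_i)=\operatorname{sign}(r_i)$. For $0\le a\le1$, define
$$\mu_a(z_i)=\frac{|r_i|\,e^{af(z_i)/\kappa}}{\kappa\Lambda(a)}\quad(i\ne*),\qquad \mu_a(z_*)=\frac{e^a}{\kappa^2\Lambda(a)}.$$
The positive coefficients sum to $(\kappa+1)/2$, and the negative ones other than $r_*$ sum to $-(\kappa-1)/2$. So the normalizing constant is
$$\Lambda(a)=\cosh(a/\kappa)+\kappa^{-1}\sinh(a/\kappa)+\kappa^{-2}e^a .$$
The points other than $z_*$ are affinely independent, so some affine function $\ell$ agrees with $f$ on them. The relation $r$ forces $\ell(z_*)=\kappa$. Thus $\mu_a$ is proportional to $e^{a\ell/\kappa}\mu_0$.

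In $L^2(\mu_a)$, the orthogonal complement of the affine functions is spanned by $z_i\mapsto r_i/\mu_a(z_i)$. The residual variance of $f$ is therefore
$$v(a)=\frac{R^2}{\sum_ir_i^2/\mu_a(z_i)}=\frac{R^2}{\kappa^2J(a)},\qquad J(a)=\Lambda(a)\big[\cosh(a/\kappa)-\kappa^{-1}\sinh(a/\kappa)+e^{-a}\big].$$
A direct calculation gives $J'(0)=-(1-\kappa^{-2})^2\le-(8/9)^2$. Also, $J$ and $J''$ are bounded on $[0,1]$, uniformly in $\kappa\ge3$. Hence there are absolute constants $c_0>0$ and $0<a_0\le1/2$ with
$$v(a)-v(0)\ge c_0a\qquad(0\le a\le a_0).$$

Let $P_a$ be model (1) with $Z\sim\mu_a$ and with the fixed value $\theta=(1-v(0))/9$. By (5), under $P_a$ we have $\Sigma_{12}=(v(a)-v(0))/36$. Our example is $P_0$, for which $\rho=0$.

Under $P_0$, $\operatorname{Cov}(X',Y'|Z)=-v(0)/9\ne0$. If $z$ is a vertex of the convex hull of the circuit, then $S_Z=nz$ forces every cell to have $Z=z$. So $Q_{nz}$ is not a product, and $ED_n>0$ for every $n$.

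For $n$ cells, the likelihood ratio of $P_a$ to $P_0$ is a function of $S_Z$. Hence $D_n$ is the same function of $S_Z$ under every $P_a$.

Let $a\le a_0$ and $n\ge\max(R^2,64)$. Apply Lemma 3 to $P_a$, with $L=1$, $\eta=1/6$ and $h\le4(k+2)$, at the points $(1,1)$, $(1,0)$ and $(0,1)$. For the normal characteristic function, the left side of (4) at $(1,1)$ is
$$e^{-(\Sigma_{11}+\Sigma_{22})/2}(1-e^{-\Sigma_{12}})\ge c_1a .$$
Therefore $2D_n\ge c_1a-\Omega$, where $\Omega\ge0$ is the sum of the three errors and $E_a\Omega\le C_1k^2R/\sqrt n$. The constants $c_1$ and $C_1$ are absolute.

Take $a=\beta R/\sqrt n$ with $\beta=4C_1k^2/c_1$. The conditions on $a$ and $n$ hold once $n\ge C_kR^2$. By Markov's inequality, the event $\mathcal E=\{D_n\ge c_1a/4\}$ has $P_a(\mathcal E)\ge1/2$.

On $[0,1]$ we have $(\log\Lambda)''\le\Lambda''/\Lambda\le4/\kappa^2$. The second moment of the likelihood ratio under $P_0$ is thus
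$$\Big[\frac{\Lambda(2a)\Lambda(0)}{\Lambda(a)^2}\Big]^n\le e^{4na^2/\kappa^2}\le e^{8\beta^2}.$$
By the Cauchy–Schwarz inequality, $P_0(\mathcal E)\ge e^{-8\beta^2}/4$. Hence $E_0D_n\ge(c_1a/4)P_0(\mathcal E)\ge c_kR/\sqrt n$. □

### Proof of Lemma 4

The $k+2$ points of the cascade are distinct and affinely span $\mathbb R^k$, so their relation is unique up to scale. It is
$$r_j=(-1)^jK^{k-j}\quad(0\le j\le k),\qquad r_{k+1}=-\sum_{j\le k}r_j<0 .$$
All coefficients are nonzero and $r_k=\pm1$. The length is $2(K^k+K^{k-2}+\cdots)$, which lies between $2K^k$ and $3K^k$.

Now take any circuit of the box, of affine dimension $d\le k$. The vector of minors $M_i$ from the proof of Lemma 1 is a nonzero integer multiple of its relation. Each minor is, up to sign, a $d\times d$ determinant of differences of points, with entries in $[-K,K]$. Hadamard's inequality bounds it by $(K\sqrt k)^k$, which gives the upper bound.

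For the last claim we use a theorem of Alon & Vu (1997): the largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix with entries 0 and 1 is $k^{(1/2+o(1))k}$. Take an extremal matrix, with columns $\mathbf a_1,\dots,\mathbf a_k$. For some $j$ we have $\mathbf e_j=\sum_ix_i\mathbf a_i$ with $\max_i|x_i|=k^{(1/2+o(1))k}$. For large $k$, the points $0,\mathbf a_1,\dots,\mathbf a_k,\mathbf e_j$ are distinct and contain a unique circuit. Its relation has a nonzero integer coefficient at $\mathbf e_j$, so its length is at least $\max_i|x_i|$. □

### Proof of Corollary 2

Part (b) follows from Corollary 1 and Lemma 4, since $B_{1,k}\subseteq B_{K,k}$. The upper bound in (a) follows from Theorem 2 and Lemma 4.

For the lower bound in (a), let $R_j$ be the length of the cascade with $j$ in place of $K$, for $2\le j\le K$. All these cascades lie in $B_{K,k}$. Let $C_k$ be the constant in Theorem 3.

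If $n\ge C_kR_K^2$, apply that theorem with $j=K$. If $C_kR_2^2\le n<C_kR_K^2$, apply it with the largest $j$ for which $C_kR_j^2\le n$. Then
$$\frac{R_j}{\sqrt n}\ge\frac{R_j}{\sqrt{C_k}\,R_{j+1}}\ge\frac{(2/3)^{k+1}}{\sqrt{C_k}},$$
so the error is at least a constant depending on $k$. For the finitely many $n<C_kR_2^2$, use the positivity of $ED_n$ in Theorem 3 with $j=2$. □

## Reference

- Alon, N., & Vu, V. (1997), "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs", *Journal of Combinatorial Theory, Series A* **79**: 133–160.
- Barbour, A., Luczak, M., & Xia, A. (2018), "Multivariate approximation in total variation, II: Discrete normal approximation", *Annals of Probability* **46**: 1405–1440.
- Benjamini, I., Duminil-Copin, H., Kozma, G., & Yadin, A. (2015), "Disorder, entropy and harmonic functions", *Annals of Probability* **43**: 2332–2373.
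- Ben-Tal, A., & Teboulle, M. (1990), "A geometric property of the least squares solution of linear equations", *Linear Algebra and its Applications* **139**: 165–170.
- Chu, T. (2004), "Limitations of Statistical Learning from Gene Expression Data", Institute for Human and Machine Cognition, University of West Florida.
- Chu, T., Glymour, C., Scheines, R., & Spirtes, P. (2003), "A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays", *Bioinformatics* **19**: 1147–1152.
- Danks, D., & Glymour, C. (2001), "Linearity Properties of Bayes Nets with Binary Variables", *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.
- De, A., Long, P., & Servedio, R. (2018), "Learning Sums of Independent Random Variables with Sparse Collective Support", arXiv:1807.07013.
- Dey, P., & Terlov, G. (2023), "Stein's method for conditional central limit theorem", *Annals of Probability* **51**; arXiv:2109.09274.
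- Diaconis, P., & Sturmfels, B. (1998), "Algebraic algorithms for sampling from conditional distributions", *Annals of Statistics* **26**: 363–397.
- Fan, S., Gong, M., & Zhang, K. (2024), "On the Recoverability of Causal Relations from Temporally Aggregated I.I.D. Data", *International Conference on Machine Learning*; arXiv:2406.02191.
- Holst, L. (1981), "Some conditional limit theorems in exponential families", *Annals of Probability* **9**: 818–830.
- Klein, T., Lagnoux, A., & Petit, P. (2019), "A conditional Berry–Esseen inequality", arXiv:1901.09911.
- Kuperberg, G., Lovett, S., & Peled, R. (2017), "Probabilistic existence of regular combinatorial structures", *Geometric and Functional Analysis* **27**; arXiv:1302.4295.
- Luo, G., Sun, B., & Zhang, K. (2026), "On the Recoverability of Causal Relations from Bulk Gene Expression Data", arXiv:2606.00568.
- Röllin, A., & Ross, N. (2015), "Local limit theorems via Landau–Kolmogorov inequalities", *Bernoulli* **21**: 851–880.
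- Tikhomirov, A. (1980), "On the convergence rate in the central limit theorem for weakly dependent random variables", *Theory of Probability and its Applications* **25**: 790–809.
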